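\documentclass[11pt,twoside]{article}
\title{\bf Convergence of Iterates at the Frank-Wolfe Rate in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsfonts}
\usepackage[centertags]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cases}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}
\maketitle

\begin{abstract}
The Frank-Wolfe algorithm minimizes a convex function over a weakly compact convex subset of a Banach space at the rate $O(1/k^{\sigma-1})$ when the curvature constant of order $\sigma\in(1,2]$ is finite. Its iterates, however, need not converge. We introduce a steered variant which solves two Frank-Wolfe subproblems per iteration and keeps this rate, and whose iterates converge weakly to a solution in every Banach space. No uniqueness of solutions or error bound is assumed, and composite objectives are allowed. In a uniformly convex and uniformly smooth space, the iterates can be made to converge in norm to the solution nearest the initial guess.

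We then determine when norm convergence is compatible with a rate. Let $K$ be a symmetric weakly compact convex set. If $K$ is super weakly compact, the steered algorithm achieves both on every closed convex subset of $K$. If it is not, then no deterministic or randomized method that has feasible iterates and accesses the feasible set only by linear minimization can combine norm convergence with any prescribed rate on all these subsets, even for one known quadratic objective. Among reflexive spaces, the dividing line is therefore superreflexivity.
\end{abstract}

\section{Introduction}

Let $C$ be a nonempty weakly compact convex subset of a real Banach space $X$, and consider the problem
\begin{equation}\label{P}
\min_{x\in C}\varphi(x):=f(x)+g(x),
\end{equation}
where $f$ is convex and Fr\'echet differentiable, and $g$ is convex, lower semicontinuous and finite on $C$. We write $\varphi^*$ for the optimal value and $S$ for the solution set. From $z_0\in C$, the generalized Frank-Wolfe algorithm (gFWA) computes
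\begin{subequations}\label{gFWA}
\begin{numcases}{\hbox{}}
\bar z_k\in\arg\min_{x\in C}\ \langle f'(z_k),x\rangle+g(x),\label{gFWAa}\\
z_{k+1}=z_k+\gamma_k(\bar z_k-z_k),\qquad \gamma_k=\frac{2}{k+2}.
\end{numcases}
\end{subequations}
For $g=0$ this is the Frank-Wolfe algorithm (FWA) \cite{FW}.

Xu \cite{Xu2017} studied these algorithms in Banach spaces. The values $\varphi(z_k)$ tend to $\varphi^*$ when $f'$ is uniformly continuous on $C$. They do so at the rate $O(1/k^{\sigma-1})$ when his curvature constant of order $\sigma\in(1,2]$ is finite. We call this the Frank-Wolfe rate. For $\sigma=2$ it is the best dimension-free rate for methods based on linear minimization \cite{Jaggi,Lan}. For $\sigma<2$, faster methods exist in Euclidean spaces \cite{OS}; see also \cite{Zhao}.

Much less is known about the iterates. Xu proved their convergence under additional hypotheses, such as strict convexity, and asked whether they converge weakly in general \cite[Sections 3.3 and 6]{Xu2017}. Bolte, Combettes and Pauwels \cite{BCP} showed that they can diverge, even in the plane. What remains is the question that Chambolle and Dossal \cite{CD} answered for accelerated proximal gradient methods in Hilbert spaces: can the algorithm be modified so that its iterates converge, with the same subproblems and the same rate?

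The closest results come from bilevel optimization. Giang-Tran, Ho-Nguyen and Lee \cite{GHL} apply FWA to $f+\varepsilon_kR$, where $R$ is a second smooth convex function. With $\varepsilon_k\approx k^{-p}$ and $0<p<1$, they obtain the rate $O(k^{-p})$ for $f$ and $O(k^{p-1})$ for $R$. A strongly convex $R$ then forces convergence of the iterates, but the Frank-Wolfe rate is lost. We show in Proposition \ref{prop:open} that no nonincreasing schedule $\{\varepsilon_k\}$ repairs this for the standard stepsizes. Jiang et al.\ \cite{JAMH} treat both objectives in $O(1/\epsilon)$ iterations, but they minimize over the intersection of $C$ with a half-space, which is a different subproblem. Both papers work in finite dimensions.

This paper makes two main contributions.
\begin{itemize}
\item We introduce the steered Frank-Wolfe algorithm (sFWA), which solves two subproblems of the form (\ref{gFWAa}) per iteration. It has the Frank-Wolfe rate without knowing $\sigma$ or the curvature constant (Theorem \ref{th:rate}). With suitable steering, its iterates converge weakly to a solution in every Banach space (Theorem \ref{th:weak}). They converge in norm when $C$ lies in a symmetric super weakly compact set (Theorem \ref{th:norm}). This covers bounded sets in $L^p$ for $1<p<\infty$ and weakly compact sets in $L^1[0,1]$.

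\item We prove that super weak compactness is necessary. On the closed convex subsets of any other symmetric weakly compact convex set, no method based on linear minimization and having feasible iterates can guarantee both norm convergence and a prescribed rate, however slow (Theorem \ref{th:lower}). This holds for randomized methods and for a quadratic objective known in advance.
\end{itemize}

The new device is a feedback rule. The weight of the regularizing term is proportional to a balance, which records how far the accumulated linear models lie below the values of an ordinary run of gFWA. The balance can never become negative, and this gives the rate. It grows exponentially while the steering fails, yet it is polynomially bounded, and this gives convergence of the iterates. Two ingredients are borrowed. Values from an auxiliary run serve as upper estimates of $\varphi^*$ in \cite{JAMH,CJHM}. The multiplicative estimate is that of the Prod algorithm \cite{CMS}, used in \cite{EKMW} to keep the regret against one benchmark bounded.

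Section \ref{sec:pre} collects notation and known facts. Section \ref{sec:alg} introduces sFWA and proves its rate. Section \ref{sec:it} treats convergence of the iterates, and Section \ref{sec:low} proves the impossibility result. Section \ref{sec:con} summarizes the results.

\section{Preliminaries}\label{sec:pre}

We denote the closed unit ball of the dual space $X^*$ by $B_{X^*}$. We fix $\delta>0$ with $\delta\ge\diam(C)$. For $0<\gamma\le1$, put
$$\rho(\gamma):=\sup_{x,s\in C}\left\{\frac{f(x+\gamma(s-x))-f(x)}{\gamma}-\langle f'(x),s-x\rangle\right\}.$$
By convexity, $\rho$ is nonnegative and nondecreasing. The curvature constant of order $\sigma\in(1,2]$ of \cite{Xu2017} is
$$C_f^{(\sigma)}=\sup_{0<\gamma\le1}\sigma\gamma^{1-\sigma}\rho(\gamma).$$
In addition to the hypotheses stated with (\ref{P}), we assume throughout that
\begin{equation}\label{H}
\rho(1)<\infty\quad\mbox{and}\quad\lim_{\gamma\to0}\rho(\gamma)=0.
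\end{equation}
This holds if some $C_f^{(\sigma)}$ is finite. It also holds if $f'$ is uniformly continuous on $C$, since then $\rho(\gamma)\le\delta\,\omega(f',\gamma\delta)$, where the modulus of continuity $\omega(f',\cdot)$ is finite because $C$ is convex. By weak lower semicontinuity, $S$ is nonempty, convex and weakly compact, and all subproblems below are solvable.

Set $A_k=k(k+1)/2$, so that $A_{k+1}\gamma_k=k+1$ and $A_{k+1}(1-\gamma_k)=A_k$. For a real sequence $\{a_j\}$ and $k\ge1$, define the weighted mean
$$M_k(a_j):=\frac1{A_k}\sum_{j=0}^{k-1}(j+1)a_j.$$
If $a_j\to0$, then $M_k(a_j)\to0$. Moreover,
\begin{equation}\label{mean}
M_k\big((j+2)^{-\nu}\big)\le\frac{k(k+1)^{1-\nu}}{A_k}=\frac{2}{(k+1)^\nu},\qquad 0<\nu\le1.
\end{equation}
The model of $\varphi$ at $x$ is
$$\ell(x;s):=f(x)+\langle f'(x),s-x\rangle+g(s)\le\varphi(s).$$
The next lemma is the standard analysis of gFWA.

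\begin{lemma}\label{le:step}
For $x,s\in C$ and $k\ge0$,
\begin{equation}\label{step}
A_{k+1}\varphi(x+\gamma_k(s-x))\le A_k\varphi(x)+(k+1)\big(\ell(x;s)+\rho(\gamma_k)\big).
\end{equation}
The sequence (\ref{gFWA}) satisfies $\varphi(z_k)-\varphi^*\le M_k(\rho(\gamma_j))$ for $k\ge1$.
\end{lemma}

\begin{proof}
The definition of $\rho$ and the convexity of $g$ give
$$\varphi(x+\gamma_k(s-x))\le(1-\gamma_k)\varphi(x)+\gamma_k\ell(x;s)+\gamma_k\rho(\gamma_k).$$
Multiplying by $A_{k+1}$ gives (\ref{step}). For $x^*\in S$ we have $\ell(z_k;\bar z_k)\le\ell(z_k;x^*)\le\varphi^*$, so the second assertion follows by summation.
\end{proof}

\begin{definition}
A convex function $h$ on a convex set $D$ is \emph{uniformly convex on $D$} for a seminorm $|\cdot|$ if, for every $t>0$,
$$\Delta_h(t):=\inf\left\{\frac{h(x)+h(y)}2-h\Big(\frac{x+y}2\Big):x,y\in D,\ |x-y|\ge t\right\}>0.$$
If no seminorm is named, the norm is meant. A continuous convex function $R:X\to\mathbb R$ is \emph{uniformly smooth along $C$} if
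$$\mu_R(\gamma):=\sup_{x\in C,\ d\in C-C}\frac{R(x+\gamma d)+R(x-\gamma d)-2R(x)}{\gamma}\to0\quad\mbox{as }\gamma\to0^+.$$
\end{definition}

If $q\in\partial R(x)$, then $R(x-\gamma d)\ge R(x)-\gamma\langle q,d\rangle$. Therefore
\begin{equation}\label{Rsmooth}
R(x+\gamma d)\le R(x)+\gamma\langle q,d\rangle+\gamma\mu_R(\gamma),\qquad x\in C,\ d\in C-C.
\end{equation}

\begin{definition}
Points $w_1,\dots,w_M$ form a \emph{$\theta$-ladder} if
$$\dist\big(\conv\{w_1,\dots,w_i\},\conv\{w_{i+1},\dots,w_M\}\big)\ge\theta,\qquad1\le i<M.$$
A closed bounded convex set is \emph{super weakly compact} if, for each $\theta>0$, the $\theta$-ladders in it have bounded length.
\end{definition}

This is one of several equivalent definitions \cite{CCWZ,GR,Raja}. Such sets are weakly compact, and the unit ball of $X$ is super weakly compact exactly when $X$ is superreflexive \cite{James}. Norm compact convex sets are super weakly compact. So are weakly compact convex subsets of $L^1[0,1]$, since uniform integrability places them arbitrarily close to bounded subsets of $L^2[0,1]$.

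A set $K$ is \emph{symmetric} if $K=-K$. We write $|p|_K:=\sup_{x\in K}|\langle p,x\rangle|$ for $p\in X^*$. We shall use the following known result.

\begin{lemma}\label{le:swc}
Let $K$ be a symmetric super weakly compact convex set.
\begin{itemize}
\item[(a)] There is a function $h:K\to[0,1]$ that is uniformly convex on $K$.
\item[(b)] There is a function $\psi:B_{X^*}\to[0,1]$ that is uniformly convex on $B_{X^*}$ for $|\cdot|_K$.
\end{itemize}
\end{lemma}

For (a), see \cite{Beau,Raja,GR}. Part (b) follows from (a) and the theorem that the adjoint of a super weakly compact operator is super weakly compact \cite{Beau,Hein}. Indeed, the adjoint of the natural map $\ell^1(K)\to X$ is the restriction map $X^*\to\ell^\infty(K)$, and (a) applies to the closure of the image of $B_{X^*}$.

\section{Convergence of the Steered Frank-Wolfe Algorithm}\label{sec:alg}

To influence the iterates, we add a small linear term with weight $\varepsilon_k$ to the subproblem. We consider two ways of choosing the weights: in advance, and by feedback.

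\subsection{Weights by Open Loop Rule}

In a Hilbert space, Tikhonov regularization of FWA reads
\begin{equation}\label{tik}
\bar x_k\in\arg\min_{x\in C}\langle f'(x_k)+\varepsilon_k(x_k-x_0),x\rangle,\qquad x_{k+1}=x_k+\gamma_k(\bar x_k-x_k).
\end{equation}
No nonincreasing choice of weights guarantees both convergence and the Frank-Wolfe rate.

\begin{prop}\label{prop:open}
Let $\{\varepsilon_k\}$ be nonnegative and nonincreasing. There are a closed bounded convex set $C$ in a Hilbert space, a point $x_0\in C$, and a convex $f$ with Lipschitz derivative, for which the sequence (\ref{tik}) either does not converge weakly or satisfies $\sup_kk\,(f(x_k)-\min_Cf)=\infty$.
\end{prop}

\begin{proof}
\emph{Case 1: $m:=\sup_k(k+1)\varepsilon_k<\infty$.} Take $X=\ell^2\oplus\mathbb R$, with unit vectors $e_0,e_1,\dots$ in $\ell^2$. Put
$$f(u,a)=\frac L2\|u\|^2,\qquad x_0=\Big(\frac{e_0}2,0\Big),\qquad s_j=\Big(e_{j+1}-\frac{e_j}2,\ a_j\Big),$$
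where $L=36m+1$ and $a_j\in\{0,1\}$. Let $C$ be the closed convex hull of $x_0,s_0,s_1,\dots$. Then $\diam(C)\le3$.

We show by induction that $\bar x_k=s_k$. For $k\ge1$, the induction hypothesis makes the first component of $x_k$ equal to
$$\frac1{A_k}\Big(ke_k+\sum_{i=0}^{k-1}\frac{i-1}2e_i\Big).$$
Hence $f'(x_k)$ takes the value $-L/(k+1)$ at $s_k$, is nonnegative at every other $s_j$, and is at least $-L/(2(k+1))$ at $x_0$. For $k=0$, its value is $-L/4$ at $s_0$ and nonnegative at the other generators. In all cases $s_k$ is best by a margin of at least $L/(4(k+1))$. The regularizing term changes each comparison by at most $9\varepsilon_k$, which is smaller. Thus $\bar x_k=s_k$.

The last component of $x_k$ is now $M_k(a_j)$. It diverges if $a_j$ equals $0$ and $1$ on sufficiently long alternating blocks.

\emph{Case 2: $\sup_k(k+1)\varepsilon_k=\infty$.} Choose $k_1\ge8$ and $k_{n+1}\ge8k_n$ with $k_n\varepsilon_{k_n}\ge4^{n+1}$. Put $d_n=4^n/k_n$ and $t_n=1-2^{-n}$. Then $d_n$ decreases and $d_n\le2^{-n}$. Take $C=[0,1]$ and $x_0=0$. Let $f'(t_n)=-d_n$, with $f'$ affine on each $[t_n,t_{n+1}]$, constant to the left of $t_1$, and zero on $[1,\infty)$. Then $f$ is convex and $f'$ is $2$-Lipschitz.

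If $k\le k_n$ and $x_k\ge t_n$, then $f'(x_k)+\varepsilon_kx_k\ge-d_n+2d_n>0$, so $\bar x_k=0$. Since $(1-\gamma_k)\gamma_{k-1}\le\gamma_k$, induction gives $x_{k+1}\le t_n+2^{-n}\gamma_k$ for $k\le k_n$. In particular, $x_{k_n}\le t_n+2^{-n-3}$ for $n\ge2$. As $f'\le-d_n/2$ on $[t_n,t_n+2^{-n-2}]$, we obtain
$$f(x_{k_n})-f(1)\ge2^{-n-4}d_n=2^{n-4}/k_n.$$
This proves the second alternative.
\end{proof}

\subsection{Weights by Feedback Rule}

Fix $x_0\in C$ and any $b>0$, and put $B_0=b$. Let $\{z_k\}$ be generated by gFWA (\ref{gFWA}) from $z_0=x_0$. At iteration $k$, choose a \emph{steering functional} $p_k\in X^*$ with $\|p_k\|\le1/\delta$. It may depend on the past in any way. The steered Frank-Wolfe algorithm computes
\begin{subequations}\label{sFWA}
\begin{numcases}{\hbox{}}
\varepsilon_k=\frac{B_k}{2(k+1)^{3/2}},\label{sa}\\
\bar x_k\in\arg\min_{x\in C}\ \langle f'(x_k)+\varepsilon_kp_k,x\rangle+g(x),\label{sb}\\
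x_{k+1}=x_k+\gamma_k(\bar x_k-x_k),\label{sc}\\
B_{k+1}=B_k+b+(k+1)\big(\varphi(z_{k+1})-\ell(x_k;\bar x_k)\big).\label{sd}
\end{numcases}
\end{subequations}
We call $B_k$ the \emph{balance}. The success of the steering is measured by
$$r_k:=\langle p_k,\bar x_k\rangle-\min_{x\in S}\langle p_k,x\rangle\in[-1,1].$$
The algorithm does not know $r_k$. Nevertheless, part (iii) below says that on average $\bar x_k$ does as well on $p_k$ as an exact linear minimization over the unknown solution set.

\begin{theorem}\label{th:rate}
Assume (\ref{H}). For any steering functionals with $\|p_k\|\le1/\delta$, sFWA has the following properties.
\begin{itemize}
\item[(i)] $B_k\ge b$ for all $k$, and $\varphi(x_k)\to\varphi^*$.
\item[(ii)] For every $\sigma\in(1,2]$ with $C_f^{(\sigma)}<\infty$,
$$\varphi(x_k)-\varphi^*\le\frac{6C_f^{(\sigma)}}{(k+1)^{\sigma-1}}+\frac{2b}{k+1},\qquad k\ge1.$$
\item[(iii)] For $k\ge1$,
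$$M_k(r_j)\le\tau_k:=\frac{1+4\log\big((k+1)(1+k\rho(1)/b)\big)}{\sqrt k}.$$
\end{itemize}
\end{theorem}

\begin{proof}
Put $\eta_k=1/(2\sqrt{k+1})\le1/2$, so that $(k+1)\varepsilon_k=\eta_kB_k$. Let $x^*$ minimize $p_k$ over $S$. By (\ref{sb}),
$$\ell(x_k;\bar x_k)+\varepsilon_kr_k\le\ell(x_k;x^*)\le\varphi^*\le\varphi(z_{k+1}).$$
Substitution in (\ref{sd}) gives
\begin{equation}\label{mult}
B_{k+1}\ge b+(1+\eta_kr_k)B_k.
\end{equation}
Since $|\eta_kr_k|\le1/2$, induction shows that $B_k\ge b$ for all $k$.

Next put $\theta_k=\varphi(x_k)-\varphi^*\ge0$ and $\alpha_k=\varphi(z_{k+1})-\varphi^*+\rho(\gamma_k)$. Lemma \ref{le:step} shows that $0\le\alpha_k\le2\rho(1)$ and $\alpha_k\to0$. Add (\ref{sd}) to (\ref{step}), taken with $x=x_k$ and $s=\bar x_k$. The model values cancel, and we get
$$A_{k+1}\theta_{k+1}+B_{k+1}\le A_k\theta_k+B_k+b+(k+1)\alpha_k.$$
Summation yields
\begin{equation}\label{energy}
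A_k\theta_k+B_k\le(k+1)b+A_kM_k(\alpha_j),\qquad k\ge1.
\end{equation}
Using $B_k\ge b$, we obtain
\begin{equation}\label{val}
\theta_k\le\frac{2b}{k+1}+M_k(\alpha_j)\to0.
\end{equation}
This proves (i).

For (ii), let $\nu=\sigma-1$. Since $2^\nu\le1+\nu$, we have $\rho(\gamma_j)\le C_f^{(\sigma)}(j+2)^{-\nu}$. Lemma \ref{le:step} and (\ref{mean}) then give $\alpha_j\le3C_f^{(\sigma)}(j+2)^{-\nu}$. Inserting this in (\ref{val}) and using (\ref{mean}) again proves (ii).

For (iii), put $L_k=\log(B_k/b)\ge0$. Dropping $A_k\theta_k$ from (\ref{energy}) gives
\begin{equation}\label{Lk}
L_k\le\log\big((k+1)(1+k\rho(1)/b)\big).
\end{equation}
On the other hand, $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, so (\ref{mult}) implies
$$\eta_jr_j\le L_{j+1}-L_j+\eta_j^2.$$
Multiply by the increasing weights $c_j=(j+1)/\eta_j=2(j+1)^{3/2}$ and sum by parts. Since $L_0=0$ and $L_j\ge0$,
\begin{align*}
\sum_{j=0}^{k-1}(j+1)r_j
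&\le c_{k-1}L_k-\sum_{j=1}^{k-1}(c_j-c_{j-1})L_j+\frac12\sum_{j=0}^{k-1}\sqrt{j+1}\\
&\le k^{3/2}\Big(2L_k+\frac12\Big).
\end{align*}
Dividing by $A_k\ge k^2/2$ and using (\ref{Lk}) proves (iii).
\end{proof}

\begin{remark}
If $\varphi^*$ is known, it can replace $\varphi(z_{k+1})$ in (\ref{sd}). The proof is unchanged, and only one subproblem per iteration is needed.
\end{remark}

\section{Convergence of Iterates}\label{sec:it}

We now steer by the subgradients of a second convex function. All the rules in this section satisfy $\|p_k\|\le1/\delta$, so Theorem \ref{th:rate} applies to each of them. The next lemma concerns one run of the algorithm, and $R$ may depend on that run.

\begin{lemma}\label{le:select}
Let $\{x_k\}$ be generated by sFWA. Let $R:X\to\mathbb R$ be continuous, convex and uniformly smooth along $C$. Suppose that $\xi_k:=\delta\|p_k-q_k\|\to0$ for some $q_k\in\partial R(x_k)$. Then
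\begin{equation}\label{outer}
R(x_k)-\min_SR\le\tau_k+M_k\big(\mu_R(\gamma_j)+\xi_j\big)\to0,
\end{equation}
and every weak cluster point of $\{x_k\}$ minimizes $R$ over $S$. If $R$ is also uniformly convex on $C$, then $\{x_k\}$ converges in norm to the unique such minimizer.
\end{lemma}

\begin{proof}
Let $x^\dagger$ minimize $R$ over $S$. Then
\begin{align*}
\langle q_k,\bar x_k-x_k\rangle&=\langle q_k,\bar x_k-x^\dagger\rangle+\langle q_k,x^\dagger-x_k\rangle\\
&\le r_k+\xi_k+R(x^\dagger)-R(x_k).
\end{align*}
By (\ref{Rsmooth}),
$$A_{k+1}\big(R(x_{k+1})-R(x^\dagger)\big)\le A_k\big(R(x_k)-R(x^\dagger)\big)+(k+1)\big(r_k+\xi_k+\mu_R(\gamma_k)\big).$$
Summing and applying Theorem \ref{th:rate}(iii) gives (\ref{outer}). Both $\varphi$ and $R$ are weakly lower semicontinuous. Hence each weak cluster point lies in $S$ by Theorem \ref{th:rate}(i), and minimizes $R$ there by (\ref{outer}).

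Suppose $R$ is uniformly convex on $C$. Then $x^\dagger$ is unique, and $x_k\to x^\dagger$ weakly because $C$ is weakly compact. If $\|x_k-x^\dagger\|\ge t>0$ along a subsequence, then along it
$$R(x^\dagger)\le\liminf R\Big(\frac{x_k+x^\dagger}2\Big)\le R(x^\dagger)-\Delta_R(t),$$
which is impossible.
\end{proof}

\subsection{Weak Convergence}

We need functionals $u_n^*\in B_{X^*}$, $n\ge0$, that separate the points of $Y:=\overline{\rm span}\{x_k:k\ge0\}$, with $u_n^*$ available at iteration $n$. If $X$ is separable, they can be fixed in advance.

In general they can be chosen during the run. Fix rational vectors $(c_{n,0},\dots,c_{n,n})$, $n\ge0$, among which every finitely supported rational sequence occurs. At iteration $n$, put $y_n=\sum_{j\le n}c_{n,j}x_j$ and choose $u_n^*\in B_{X^*}$ with $\langle u_n^*,y_n\rangle=\|y_n\|$. If $0\ne y\in Y$, then $\|y-y_n\|<\|y\|/3$ for some $n$, and hence $\langle u_n^*,y\rangle>0$.

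With either choice, define
\begin{equation}\label{ruleW}
p_k=\frac1{\delta^2}\sum_{n=0}^k2^{-n-1}\langle u_n^*,x_k-x_0\rangle u_n^*.
\end{equation}

\begin{theorem}\label{th:weak}
Let $C$ be a nonempty weakly compact convex subset of an arbitrary Banach space, and assume (\ref{H}). The iterates of sFWA with the rule (\ref{ruleW}) converge weakly to a solution of (\ref{P}). If $C_f^{(\sigma)}<\infty$ for some $\sigma\in(1,2]$, they also satisfy $\varphi(x_k)-\varphi^*=O(1/k^{\sigma-1})$.
\end{theorem}

\begin{proof}
Clearly $\|p_k\|\le1/\delta$, so the rate follows from Theorem \ref{th:rate}. Put
$$R(x)=\frac1{2\delta^2}\sum_{n=0}^\infty2^{-n-1}\langle u_n^*,x-x_0\rangle^2.$$
Then $\mu_R(\gamma)\le\gamma$ and $\delta\|p_k-R'(x_k)\|\le2^{-k-1}$. By Lemma \ref{le:select}, any two weak cluster points $x$ and $x'$ minimize $R$ over the convex set $S$. Thus
$$0\ge\frac{R(x)+R(x')}2-R\Big(\frac{x+x'}2\Big)=\frac1{8\delta^2}\sum_{n=0}^\infty2^{-n-1}\langle u_n^*,x-x'\rangle^2.$$
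Since $x-x'\in Y$, we get $x=x'$. A sequence in a weakly compact set with only one weak cluster point converges weakly.
\end{proof}

\subsection{Norm Convergence}

For norm convergence we need one function that is both uniformly convex and uniformly smooth. We build it by regularizing and averaging, in the spirit of Asplund \cite{Asp}.

\begin{lemma}\label{le:R}
Let $K\ne\{0\}$ be a symmetric super weakly compact convex set. There is a convex $1$-Lipschitz function $R_K:X\to\mathbb R$ that is uniformly convex on $K$ and uniformly smooth along $K$.
\end{lemma}

\begin{proof}
Take $h$ and $\psi$ from Lemma \ref{le:swc}, and let $D=\diam(K)$. For $n\ge1$, the function
$$H_n(x)=\inf_{y\in K}\Big\{\|x-y\|+\frac{h(y)}n\Big\}$$
is convex and $1$-Lipschitz on $X$, and $0\le H_n\le1/n$ on $K$.

Let $x,x'\in K$ with $\|x-x'\|\ge t$, and let $n\ge8/t$. Points $y,y'$ that attain the two infima within $1/n$ satisfy $\|x-y\|\le2/n$ and $\|x'-y'\|\le2/n$, so $\|y-y'\|\ge t/2$. Use $(y+y')/2$ in the infimum at $(x+x')/2$, and let the errors in the two infima tend to zero. This gives $\Delta_{H_n}(t)\ge\Delta_h(t/2)/n$. Hence $H=\sum_{n\ge1}2^{-n}H_n$ is convex, $1$-Lipschitz, and uniformly convex on $K$.

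The Fenchel conjugate $H^*$ has its domain in $B_{X^*}$. Define
$$R_n(x)=\sup_{p\in{\rm dom}\,H^*}\Big\{\langle p,x\rangle-H^*(p)-\frac{\psi(p)}n\Big\}.$$
Then $R_n$ is convex and $1$-Lipschitz, and $H-1/n\le R_n\le H$. Thus $\Delta_{R_n}(t)\ge\Delta_H(t)-1/n$, which is positive for large $n$. It follows that $R_K=\sum_{n\ge1}2^{-n}R_n$ is uniformly convex on $K$.

Now let $d\in K-K=2K$. Use $p$ and $q$ in the suprema at $x+\gamma d$ and $x-\gamma d$, and $(p+q)/2$ in the supremum at $x$. By convexity of $H^*$,
\begin{align*}
&R_n(x+\gamma d)+R_n(x-\gamma d)-2R_n(x)\\
&\qquad\le\sup_{p,q\in B_{X^*}}\Big\{2\gamma|p-q|_K-\frac1n\Big(\psi(p)+\psi(q)-2\psi\Big(\frac{p+q}2\Big)\Big)\Big\}.
\end{align*}
Fix $t>0$. If $|p-q|_K<t$, the expression in braces is at most $2\gamma t$. Otherwise it is at most $2\gamma D-2\Delta_\psi(t)/n$, which is negative for small $\gamma$. Hence $\mu_{R_n}(\gamma)\to0$ for each $n$, the moduli being taken along $K$. Since $\mu_{R_n}\le2D$, dominated convergence gives $\mu_{R_K}(\gamma)\to0$.
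\end{proof}

\begin{theorem}\label{th:norm}
Assume (\ref{H}), and let $\{x_k\}$ be generated by sFWA.
\begin{itemize}
\item[(i)] Suppose $X$ is uniformly convex and uniformly smooth, with normalized duality map $J$, and take $p_k=\delta^{-2}J(x_k-x_0)$. Then $\{x_k\}$ converges in norm to the solution of (\ref{P}) nearest $x_0$.
\item[(ii)] Suppose $C$ lies in a symmetric super weakly compact convex set $K\ne\{0\}$, and take $p_k\in\delta^{-1}\partial R_K(x_k)$. Then $\{x_k\}$ converges in norm to a solution of (\ref{P}).
\end{itemize}
In both cases, $\varphi(x_k)-\varphi^*=O(1/k^{\sigma-1})$ whenever $\sigma\in(1,2]$ and $C_f^{(\sigma)}<\infty$.
\end{theorem}

\begin{proof}
In both cases $\|p_k\|\le1/\delta$, so Theorem \ref{th:rate} gives the rate. In (i), the function $R(x)=\|x-x_0\|^2/(2\delta^2)$ is uniformly convex and uniformly smooth on bounded sets \cite[Section 3.7]{Zal}, and $p_k=R'(x_k)$. In (ii), take $R=R_K/\delta$. Now apply Lemma \ref{le:select} with $\xi_k=0$.
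\end{proof}

\begin{remark}
Suppose $C_f^{(2)}<\infty$. Let $R$ be convex with Lipschitz derivative, scaled so that $\|R'\|\le1/\delta$ on $C$. With $p_k=R'(x_k)$, Theorem \ref{th:rate} and (\ref{outer}) give
$$\varphi(x_k)-\varphi^*=O\Big(\frac1k\Big),\qquad R(x_k)-\min_SR\le O\Big(\frac{\log k}{\sqrt k}\Big).$$
For comparison, the balanced choice in \cite{GHL} gives $O(1/\sqrt k)$ for both quantities.
\end{remark}

\section{Necessity of Super Weak Compactness}\label{sec:low}

We now show that the hypothesis of Theorem \ref{th:norm}(ii) is imposed by the linear subproblems themselves. In this section $g=0$.

\begin{definition}
Let $K$ be a weakly compact convex set, and let $f$ and $x_0\in K$ be given. An \emph{instance} is a closed convex set $C$ with $x_0\in C\subset K$, together with an \emph{oracle}, that is, a map assigning to each $y^*\in X^*$ a minimizer of $y^*$ over $C$.

A \emph{linear minimization method} chooses queries $y_1^*,y_2^*,\dots$ and, after the $k$th answer, outputs a point $x_k$. Its choices may depend in any way on $X$, $K$, $f$, $x_0$, the answers already received, and a random seed. We require $x_k\in C$ almost surely on every instance. As usual, the runs are assumed to be measurable in the seed.
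\end{definition}

Thus the method knows $f$ completely and has unlimited computing power. Only its access to $C$ is restricted.

\begin{theorem}\label{th:lower}
Let $K$ be a symmetric weakly compact convex set that is not super weakly compact. There are a continuous convex quadratic form $f$ on $X$ and a point $x_0\in K$ with the following property. For every linear minimization method, every positive sequence $\kappa_k\to0$ and every $\zeta\in(0,1)$, there is an instance such that $f$ is strictly convex on $C$ and, with probability at least $1-\zeta$, at least one of these two statements fails:
\begin{itemize}
\item[(a)] $f(x_k)-\min_Cf=O(\kappa_k)$;
\item[(b)] $\{x_k\}$ converges in norm.
\end{itemize}
\end{theorem}

The constant in (a) may depend on the instance and on the seed. The proof uses a long ladder to produce random vectors that each fixed functional can hardly distinguish from zero, although their convex hull stays far from zero.

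\begin{lemma}\label{le:hide}
Let $K$ be a bounded symmetric convex set containing $\theta$-ladders of every length, and let $\zeta_1,\dots,\zeta_N>0$. There are random vectors $v_1,\dots,v_N\in\frac12K$, each taking finitely many values, such that
\begin{itemize}
\item[(i)] $\|v\|\ge\theta/4$ for every $v\in\conv\{v_1,\dots,v_N\}$;
\item[(ii)] $\mathbb E\big[\langle y^*,v_i\rangle^2\mid v_1,\dots,v_{i-1}\big]\le\zeta_i|y^*|_K^2$ for all $y^*\in X^*$ and all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $m_i=\lceil1/\zeta_i\rceil$. Take a $\theta$-ladder $w_1,\dots,w_M$ in $K$ with $M=3^{m_1+\dots+m_N}$. For a set $I$ of indices, let $w(I)$ be the average of the $w_j$ with $j\in I$. Start with $I_0=\{1,\dots,M\}$.

Given the interval $I_{i-1}$, choose $l$ uniformly from $\{0,\dots,m_i-1\}$. Cut $I_{i-1}$ into $3^l$ equal intervals and choose one of them uniformly. Call its left, middle and right thirds $I_i^-$, $I_i$ and $I_i^+$, and set
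$$v_i=\tfrac14\big(w(I_i^-)-w(I_i^+)\big)\in\tfrac12K.$$
The choice of $M$ makes all these subdivisions possible. Every $I_i^-$ lies to the left of $I_N$ and every $I_i^+$ lies to its right. The ladder property therefore gives (i).

For (ii), condition on all choices before step $i$. Give $I_{i-1}$ the uniform probability measure, and let $F(j)=\langle y^*,w_j\rangle$. Let $F_l$ be the conditional expectation of $F$ on the partition into $3^l$ intervals. By orthogonality of martingale differences,
$$\sum_{l=0}^{m_i-1}\|F_{l+1}-F_l\|_{L^2}^2\le\|F\|_{L^2}^2\le|y^*|_K^2.$$
If $F$ has mean $a$ on an interval and means $a_1,a_2,a_3$ on its thirds, then
$$(a_1-a_3)^2\le6\cdot\frac13\sum_{r=1}^3(a_r-a)^2.$$
Averaging over the interval and over $l$ bounds the conditional expectation of $\langle y^*,v_i\rangle^2$ by $6|y^*|_K^2/(16m_i)\le\zeta_i|y^*|_K^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
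Rescale the norm so that $\|x\|\le1$ on $K$. For some $\theta\in(0,2]$, the set $K$ contains $\theta$-ladders of every length. Replacing $K$ by the closed symmetric convex hull of one such ladder of each length, we may assume that $K$ is separable. Choose $u_n^*\in B_{X^*}$, $n\ge1$, separating the points of its closed span. Put
$$[x]=\Big(\sum_{n\ge1}2^{-n}\langle u_n^*,x\rangle^2\Big)^{1/2}\le\|x\|,\qquad f(x)=\tfrac12[x]^2.$$
On $K$, the function $f$ is strictly convex and vanishes only at $0$. Fix $x_0\in K\setminus\{0\}$, and let $\alpha=\theta/32$.

\medskip
\emph{Step 1: a random instance.} We construct integers $0=k_0<k_1<\cdots$, numbers $t_j$, and finitely valued random vectors $v_j$. Only the $v_j$ are random. Start with $v_0=x_0$ and $t_0=0$, and write
$$V_j=v_j+t_jK,\qquad C_m=\conv(V_0\cup\dots\cup V_m).$$
Each $C_m$ is weakly compact. So if $0\notin C_m$, then $[\cdot]$ has a positive minimum on $C_m$.

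Suppose the construction is complete up to index $k_{n-1}$. There are finitely many realizations of $C_{k_{n-1}}$. Choose $\beta_n>0$ such that $[x]\ge\beta_n$ on every realization that does not contain $0$. Next choose $k_n>k_{n-1}$ with
\begin{equation}\label{kn}
n\kappa_{k_n}\le(\alpha\beta_n)^2/8.
\end{equation}
For $k_{n-1}<j\le k_n$, choose $t_j>0$ with
\begin{equation}\label{tj}
t_j\le\min\{\theta/8,\ \alpha\beta_n/4\},\qquad\mbox{and}\qquad t_j\le t_{j-1}/4\ \mbox{ if }j\ge2.
\end{equation}
Draw the vectors $v_j$ with these indices by Lemma \ref{le:hide}, using
$$\zeta_j=\frac{2^{-j}\zeta t_j^2}{5j},$$
independently of the earlier stages and of the seed. Then $V_j\subset\frac12K+\frac14K\subset K$. Finally, let $C_\infty\subset K$ be the closed convex hull of $0$ and all the $V_j$.

Let $s(y^*)$ be the point of least $f$-value among the minimizers of $y^*$ over $K$. The minimum of $y^*$ over $V_i$ equals
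\begin{equation}\label{score}
\langle y^*,v_i\rangle-t_i|y^*|_K
\end{equation}
and is attained at $v_i+t_is(y^*)$. For finite $m$, let $\mathcal O_m(y^*)$ be this point for the least $i$ that minimizes (\ref{score}) over $0\le i\le m$. Then $\mathcal O_m$ is an oracle for $C_m$. Define $\mathcal O_\infty$ by the same rule whenever it produces a minimizer over $C_\infty$, and as any minimizer otherwise.

\medskip
\emph{Step 2: each query reveals at most one new vector.} Consider the auxiliary run in which the $k$th query is answered by $\mathcal O_k$. In this run, $y_k^*$ depends only on the seed and on $v_1,\dots,v_{k-1}$. Let $G$ be the event that
\begin{equation}\label{good}
[v_j]\le t_j\quad\mbox{and}\quad|\langle y_k^*,v_j\rangle|\le\tfrac12t_j|y_k^*|_K\qquad\mbox{for all }1\le k\le j.
\end{equation}
Lemma \ref{le:hide}(ii) gives $\mathbb E[v_j]^2\le\zeta_j$. It also applies, conditionally on the past, to each $y_k^*$ with $k\le j$. By Markov's inequality,
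$$\mathbb P(G^c)\le\sum_{j\ge1}(1+4j)\frac{\zeta_j}{t_j^2}\le\zeta.$$

On $G$, the quantity (\ref{score}) with $y^*=y_k^*$ is at most $-\frac12t_k|y_k^*|_K\le0$ for $i=k$. For $i>k$, it is at least
$$-\tfrac32t_i|y_k^*|_K\ge-\tfrac38t_k|y_k^*|_K.$$
Thus neither $0$ nor a later $V_i$ improves on $V_k$. Hence $\mathcal O_m(y_k^*)=\mathcal O_k(y_k^*)$ for $k\le m\le\infty$.

Consequently, on $G$, the auxiliary run equals the run on $(C_\infty,\mathcal O_\infty)$. For finite $m$, it also agrees up to the output $x_m$ with the run on $(C_m,\mathcal O_m)$. There are only countably many instances of the latter kind, and on each of them the method is almost surely feasible. Therefore, almost surely on $G$,
\begin{equation}\label{feas}
x_m\in C_m\quad\mbox{for all }m.
\end{equation}

\medskip
\emph{Step 3: a small value forces a large norm.} We claim that on $G$, for $n\ge1$, every $x\in C_{k_n}$ satisfies
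\begin{equation}\label{alt}
\|x\|\ge\theta/16\quad\mbox{or}\quad[x]\ge\alpha\beta_n/2.
\end{equation}
We argue by induction. We have $0\notin C_{k_{n-1}}$, because $x_0\ne0$ if $n=1$, and by the induction hypothesis if $n>1$. Write $x=ax'+(1-a)x''$, where $0\le a\le1$, $x'\in C_{k_{n-1}}$, and $x''$ lies in the convex hull of the $V_j$ with $k_{n-1}<j\le k_n$. Then $\|x'\|\le1$ and $[x']\ge\beta_n$. Lemma \ref{le:hide}(i), (\ref{tj}) and (\ref{good}) give
$$\|x''\|\ge\theta/4-\theta/8=\theta/8,\qquad[x'']\le\alpha\beta_n/2.$$
If $a\le\alpha$, then $\alpha\le1/16$ yields
$$\|x\|\ge\frac{15}{16}\cdot\frac\theta8-\frac\theta{32}\ge\frac\theta{16}.$$
If $a>\alpha$, then $[x]\ge\alpha\beta_n-\alpha\beta_n/2$. This proves (\ref{alt}).

\medskip
\emph{Step 4: conclusion.} On $C_\infty$, the minimum of $f$ is $0$ and is attained only at $0$. By (\ref{kn}), (\ref{feas}) and (\ref{alt}), almost surely on $G$ we have, for every $n$,
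$$\|x_{k_n}\|\ge\theta/16\quad\mbox{or}\quad f(x_{k_n})\ge n\kappa_{k_n}.$$
Suppose (a) holds. Then the first alternative holds for all large $n$. Also $f(x_k)\to0$, so the only possible norm limit is $0$. Hence (b) fails. By Fubini's theorem, there is a fixed realization of $\{v_j\}$ for which $G$ has probability at least $1-\zeta$ over the seed. That realization gives the required instance.
\end{proof}

\begin{remark}
The decreasing radii $t_j$ play the part of the decreasing offsets in Nemirovski's lower bound for nonsmooth minimization \cite{Nem}: they make the oracle reveal the hidden vectors in order. The ladders allow each stage to last as long as we wish, which is why no rate is slow enough.
\end{remark}

\begin{cor}\label{cor:char}
For a symmetric weakly compact convex set $K\ne\{0\}$, the following are equivalent.
\begin{itemize}
\item[(i)] $K$ is super weakly compact.
\item[(ii)] There is a steering rule, depending only on $K$, for which the iterates of sFWA converge in norm for every problem (\ref{P}) with $C\subset K$ satisfying (\ref{H}).
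\item[(iii)] For every continuous convex quadratic form $f$ and every $x_0\in K$, there are a linear minimization method and a positive sequence $\kappa_k\to0$ such that, almost surely on every instance, $f(x_k)-\min_Cf=O(\kappa_k)$ and $\{x_k\}$ converges in norm.
\end{itemize}
If $K$ is the unit ball of a reflexive space $X$, these conditions hold if and only if $X$ is superreflexive.
\end{cor}

\begin{proof}
Theorem \ref{th:norm}(ii), with $\delta=\diam(K)$, shows that (i) implies (ii). For $g=0$, sFWA makes two oracle calls per iteration, and a continuous quadratic form has $C_f^{(2)}<\infty$. So (ii) and Theorem \ref{th:rate} give (iii) with $\kappa_k=1/k$. Theorem \ref{th:lower} shows that (iii) implies (i).
\end{proof}

For example, the conditions fail for the unit ball of the reflexive space $\big(\bigoplus_n\ell^1_n\big)_{\ell^2}$, although Theorem \ref{th:weak} gives weak convergence at the Frank-Wolfe rate there.

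\section{Conclusion}\label{sec:con}

We have studied whether the subproblems of the Frank-Wolfe algorithm suffice to obtain convergent iterates without losing its rate. The iterates of the unmodified algorithm can diverge, and nonincreasing Tikhonov weights fixed in advance do not guarantee both properties. Weights chosen by feedback do, at the price of a second subproblem per iteration and evaluations of the objective. For convex problems over weakly compact convex sets, the results are as follows.
\begin{itemize}
\item If $f'$ is uniformly continuous on $C$, or if a curvature constant $C_f^{(\sigma)}$ is finite, then suitably steered iterates converge weakly to a solution in every Banach space. In the second case, the values converge at the rate $O(1/k^{\sigma-1})$.
\item Under the same hypotheses, norm convergence is obtained on subsets of symmetric super weakly compact sets. In uniformly convex and uniformly smooth spaces, the limit can be taken to be the solution nearest the initial guess.
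\item On the subsets of any other symmetric weakly compact convex set, no linear minimization method with feasible iterates can guarantee both norm convergence and a prescribed rate.
\end{itemize}

\end{document}
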